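\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\HK}{\mathscr{H}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\Lin}{\mathrm{L}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\sy}[2]{\langle #1 : #2\rangle}
\newcommand{\krob}{k_{\mathrm{rob}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\title{The number of actuators needed for tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many control vector fields a mechanical system needs in order to track every curve on its configuration manifold. We are given a connected manifold of dimension $n\ge2$, an affine connection and a smooth external force, affine in the velocities. The control vector fields may be chosen freely and no bound is imposed on the controls. We prove that the answer is always two. If tracking must survive small smooth perturbations of the control vector fields, the answer is $\kappa$ or $\kappa+1$. Here $\kappa$ is the least positive integer with $\kappa(\kappa+3)/2>\mu$, where $\mu$ is $n$ for a parallelizable manifold and the immersion dimension otherwise. The first result exploits the closure in the convex cones of Barbero-Li\~n\'an and Sigalotti. Without the closure, their criterion requires $(1+o(1))\log_2\log_2 n$ control vector fields for a generic affine connection. The examples include a submarine, spheres and a projective space.
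\end{abstract}

\section{Introduction}

A mechanical system with fewer actuators than degrees of freedom cannot follow most curves exactly. It may nevertheless follow all of them approximately, by oscillating, and it is then called trackable. The known criteria for trackability take the actuators as given. Bullo and Lewis \cite{BL} use their symmetric products. Barbero-Li\~n\'an and Sigalotti \cite{BS} iterate this operation and obtain two increasing sequences of convex cones of vector fields. The closed cones $\K_l$ give the more general criterion, and the smaller cones $\HK_l$ lead to explicit one-parameter control laws. In \cite{BS2} the same authors combine the cones with kinematic reductions.

Here we take the designer's point of view. The uncontrolled system is given, and we look for the least number of control vector fields that make it trackable. We have not found this question in the literature. For driftless kinematic systems its analogue is classical: a generic pair of vector fields is bracket generating \cite{Lobry}, so two inputs are enough, and they remain so after perturbation. For mechanical systems on an $n$-dimensional manifold, the criterion of \cite[Theorem 12.26]{BL} can hold with $k$ inputs only if $k(k+1)/2\ge n$. The criteria of \cite{BS,BS2} have no such evident limitation, but they require relations among symmetric products, and it is not clear that these can be met for a prescribed connection.

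We give three answers, for connected manifolds of dimension $n\ge2$, smooth forces affine in the velocities, and unconstrained controls. First, two suitably chosen control vector fields always suffice, whatever the manifold and the connection, and one never does (Theorems \ref{two} and \ref{one}).

Second, robustness has a price, which is set by the topology of the manifold. The least number of control vector fields for which trackability survives small perturbations is determined, up to one unit, by the least number $\mu$ of vector fields that span the tangent bundle (Theorem \ref{robust}). It is about $\sqrt{2\mu}$. Unless the manifold is parallelizable, $\mu$ is the least dimension of a Euclidean space in which it immerses. For example, in dimension eight the torus needs exactly three actuators, the sphere four and the real projective space five.

Third, the closure in the definition of $\K_l$ cannot be dispensed with. For a generic affine connection, the criterion based on $\HK_l$ needs $(1+o(1))\log_2\log_2n$ control vector fields, and that many are enough for every connection (Theorem \ref{loglog}).

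Several of our tools have antecedents. The limit in Lemma \ref{null} is a saturation argument in the manner of Jurdjevic and Kupka \cite{JK}. The relevance of definite and indefinite vector-valued quadratic forms to controllability is explained in \cite{BL}, and Theorem \ref{one} is a counterpart for tracking of Lewis's theorem on single-input systems \cite{Lewis}. The robust systems are produced by Gromov's convex integration \cite{Gromov,EM}. The closest application of that method known to us is the $h$-principle of Mart\'inez-Aguinaga and del Pino for bracket-generating distributions of step two \cite{MP}. Their condition asks that Lie brackets span the tangent space linearly, whereas ours asks that symmetric squares span it positively.

Section \ref{Sprel} fixes the notation and recalls the results from differential topology that we use. Section \ref{Strack} recalls the tracking problem and the cones. The three answers are proved in Sections \ref{Stwo}, \ref{Srob} and \ref{SH}.

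\section{Notation and preliminaries}\label{Sprel}

Throughout, $Q$ is a connected smooth manifold without boundary, of dimension $n\ge2$, and $I=[0,t_1]$ with $t_1>0$. Vector fields are smooth unless we say otherwise, and $\mathfrak X(Q)$ is the space they form. Norms refer to an auxiliary Riemannian metric.

\subsection{Affine connection control systems}

A \emph{forced affine connection control system} $\Sigma=(Q,\nabla,Y,\Y,\R^k)$ is given by
\begin{equation}\label{sys}
\nabla_{\dot\xi(t)}\dot\xi(t)=Y(t,\dot\xi(t))+\sum_{a=1}^ku_a(t)Y_a(\xi(t)),\qquad u\in L^\infty(I,\R^k).
\end{equation}
Here $\nabla$ is an affine connection and $\Y=(Y_1,\dots,Y_k)\in\mathfrak X(Q)^k$. The external force $Y(t,v_q)\in T_qQ$ is always assumed to be smooth in $(t,v_q)$ and affine in the velocity. The $Y_a$ need not be pointwise independent.

The \emph{symmetric product} $\sy XW=\nabla_XW+\nabla_WX$ satisfies
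\begin{equation}\label{leib}
\sy{fX}{W}=f\sy XW+(Wf)X,\qquad f\in\mathcal C^\infty(Q).
\end{equation}
Note also that $\sy XX$ vanishes wherever $X$ does.

\subsection{Transversality and convex integration}

Spaces of sections of a vector or affine bundle $E\to Q$ carry the Whitney $\mathcal C^\infty$ topology, except in \eqref{cones} below. A property is \emph{generic} if it holds on a residual, hence dense, set. We call a subset of the jet space $J^rE$ \emph{negligible} if it is covered by countably many submanifolds of codimension greater than $n$. By Thom's transversality theorem, the $r$-jet of a generic section avoids a given negligible set. We use this together with the following count.

\begin{lemma}\label{rank}
The $n\times M$ matrices of rank less than $\min(n,\lfloor M/2\rfloor)$ form a finite union of submanifolds of codimension greater than $n$.
\end{lemma}
\begin{proof}
If $r<n$ and $M\ge2r+2$, the matrices of rank $r$ have codimension $(n-r)(M-r)>(n-r)(r+1)\ge n$.
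\end{proof}

A linear connection on a vector bundle $E$ identifies $J^1E$ with $E\oplus\mathrm{Hom}(TQ,E)$. A \emph{principal subspace} is a set $\Pi=\{(e,A+\eta\otimes w)\mid w\in E_q\}$, where the jet $(e,A)$ at $q$ and the covector $\eta\in T_q^*Q\setminus\{0\}$ are fixed. An open set $\mathcal R\subset J^1E$ is \emph{ample} if, for every such $\Pi$, each connected component of $\mathcal R\cap\Pi$ has convex hull $\Pi$. The intersection may be empty.

\begin{thm}[Gromov; {\cite[\S2.4]{Gromov}, \cite[Chapter 18]{EM}}]\label{gromov}
Let $\mathcal R\subset J^1E$ be open and ample, and let $(e,A)$ be a continuous section of $J^1E$ with values in $\mathcal R$. Then there are smooth sections of $E$, arbitrarily $\mathcal C^0$-close to $e$, whose $1$-jet takes values in $\mathcal R$.
\end{thm}

Let $\mu(Q)$ be the least number of vector fields that span $T_qQ$ at every $q$. Equivalently, it is the least $m$ such that $TQ$ is a subbundle of $Q\times\R^m$. If $Q$ is parallelizable, $\mu(Q)=n$. Otherwise, by Hirsch's theorem \cite{Hirsch}, $\mu(Q)$ is the least $m$ such that $Q$ immerses in $\R^m$. Whitney's immersion theorem gives $\mu(Q)\le2n-1$.

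\section{Tracking problem}\label{Strack}

\begin{defn}
The system $\Sigma$ is \textbf{trackable} if every continuous curve $\gamma\colon I\to Q$ is, for every $v\in T_{\gamma(0)}Q$, a uniform limit of solutions of \eqref{sys} with $\dot\xi(0)=v$. It is \textbf{robustly trackable} if $(Q,\nabla,Y,\Y',\R^k)$ is trackable for every $\Y'$ in a neighborhood of $\Y$.
\end{defn}

The first notion is that of \cite{BS}. For $A\subset\mathfrak X(Q)$ write $\Lin(A)=A\cap(-A)$ and $A(q)=\{X(q)\mid X\in A\}$. The cones of \cite{BS} are
\begin{equation}\label{cones}
\begin{aligned}
\HK_0&=\mathrm{span}_{\mathcal C^\infty(Q)}\Y,&\qquad \HK_{l+1}&=\HK_l-\mathrm{co}\{\sy ZZ\mid Z\in\Lin(\HK_l)\},\\
\K_0&=\overline{\HK_0},& \K_{l+1}&=\overline{\K_l-\mathrm{co}\{\sy ZZ\mid Z\in\Lin(\K_l)\}},
\end{aligned}
\end{equation}
where $\mathrm{co}$ is the convex hull and the closure refers to uniform convergence on compact sets. Both are increasing sequences of convex cones, and $\HK_l\subset\K_l$. We need two known results.

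\begin{thm}[{\cite[Theorem 4.4 and Corollary 4.5]{BS}}]\label{BSthm}
If for every $q\in Q$ there is $l$ such that $\K_l(q)=T_qQ$, then $\Sigma$ is trackable. The same holds with $\HK_l$ in place of $\K_l$.
\end{thm}

\begin{prop}[{\cite[Proposition 4.2]{BS2}}]\label{pointwise}
A vector field $X$ belongs to $\K_l$ if and only if $X(q)\in\K_l(q)$ for every $q$. In particular, $\Lin(\K_l)$ is a $\mathcal C^\infty(Q)$-module.
\end{prop}

\section{Tracking with two actuators}\label{Stwo}

The idea is to use a vector field $X$ as the first actuator and $\sy XX$ as the second. Thanks to the closure in \eqref{cones}, this single relation can be reused at every step and makes all the products $\sy X{\sy X{\cdots}}$ available. The construction fails at the zeros of $X$, which the topology may impose. Around them we use a different second actuator, and we let it vanish on the hypersurface that separates the two regions.

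\subsection{Two actuators suffice}

We say that a vector field $W$ on an open set $U$ has \emph{order at most $l$ on $U$} if $\chi W\in\Lin(\K_l)$ for every $\chi\in\mathcal C_c^\infty(U)$.

\begin{lemma}\label{null}
If $G$, $\sy GG$ and $W$ have order at most $l$ on $U$, then $\sy GW$ has order at most $l+1$ on $U$.
\end{lemma}
\begin{proof}
Fix $\chi\in\mathcal C_c^\infty(U)$. Multiply $G$ and $W$ by a function in $\mathcal C_c^\infty(U)$ equal to $1$ near the support of $\chi$. By \eqref{leib} we may then assume that $G$, $\sy GG$ and $W$ belong to $\Lin(\K_l)$. For $s>0$,
\[
\pm2\sy GW-s^2\sy WW=s^{-2}\sy GG-\sy{s^{-1}G\mp sW}{s^{-1}G\mp sW}\in\K_{l+1}.
\]
Letting $s\to0$ gives $\sy GW\in\Lin(\K_{l+1})$, and it remains to multiply by $\chi$.
\end{proof}

\begin{lemma}\label{removable}
Let $\varphi\in\mathcal C^\infty(Q)$ and $X\in\Lin(\K_l)$. If $\K_l(q)=T_qQ$ whenever $\varphi(q)\ne0$, then $\K_{l+1}(q)=T_qQ$ whenever $(X\varphi)(q)\ne0$.
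\end{lemma}
\begin{proof}
Only the zeros $q$ of $\varphi$ need to be considered. By Proposition \ref{pointwise}, $\varphi W\in\Lin(\K_l)$ for every $W\in\mathfrak X(Q)$. Hence $\K_{l+1}(q)$ contains
\[
-\sy{X+\varphi W}{X+\varphi W}(q)=-\sy XX(q)-2(X\varphi)(q)\,W(q),
\]
and $W(q)$ is arbitrary.
\end{proof}

\begin{thm}\label{two}
For every affine connection on $Q$ there is a pair $\Y=(Y_1,Y_2)$ such that $\K_{3n-1}(q)=T_qQ$ for all $q\in Q$. Therefore $(Q,\nabla,Y,\Y,\R^2)$ is trackable for every external force $Y$.
\end{thm}
\begin{proof}
Fix $p\in Q$. A smooth family of geodesics issuing transversally from a hypersurface through $p$ defines, on a neighborhood $U$ of $p$, a nowhere vanishing vector field $G$ with $\sy GG=0$. Choose $h\in\mathcal C^\infty(Q)$, having $0$ as a regular value, such that $h(p)<0$ and $\{h\le0\}$ is a compact subset of $U$. Write $\Theta_ZW=\sy ZW$.

We claim that a generic $X\in\mathfrak X(Q)$ has the following properties:
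\begin{enumerate}
\item[(a)] if $X(q)\ne0$, the vectors $\Theta_X^jX(q)$, $0\le j<2n$, span $T_qQ$;
\item[(b)] if $q\in U$, the vectors $\Theta_G^jX(q)$, $0\le j<2n$, span $T_qQ$;
\item[(c)] if $X(q)\ne0$ and $h(q)=0$, then $(X^jh)(q)\ne0$ for some $1\le j\le n$.
\end{enumerate}
Indeed, in a chart, with $v=X(q)$ and $g=G(q)$, we have $(Xh)(q)=\mathrm dh(v)$ and, for $j\ge1$,
\begin{gather*}
\Theta_X^jX(q)=2\,\mathrm D^jX(v,\dots,v)+\cdots,\qquad
\Theta_G^jX(q)=\mathrm D^jX(g,\dots,g)+\cdots,\\
(X^{j+1}h)(q)=\mathrm dh\big(\mathrm D^jX(v,\dots,v)\big)+\cdots,
\end{gather*}
where the omitted terms depend only on the $(j-1)$-jet of $X$. Because of this triangular structure, each of the three lists is a submersive function of the jet of $X$ at $q$, on the set considered. The jets violating (a) or (b) are therefore negligible by Lemma \ref{rank}. Those violating (c) form a submanifold of codimension $n+1$. This proves the claim.

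The manifold $Q\setminus\{p\}$ is connected and not compact, so it carries a nowhere vanishing vector field. Cutting it off near $p$ shows that the open set of vector fields without zeros on $\{h\ge0\}$ is not empty. Take $X$ in this set satisfying (a)--(c). Let $\rho\in\mathcal C^\infty(\R)$ vanish on $(-\infty,0]$ and be positive elsewhere, and set
\[
Y_1=X,\qquad Y_2=\rho(h)\sy XX+\rho(-h)\,G.
\]

On $\{h>0\}$ the fields $X$ and $\sy XX$ have order at most $0$, so $\Theta_X^jX$ has order at most $j$ by Lemma \ref{null}. On $\{h<0\}$ the fields $G$, $\sy GG=0$ and $X$ have order at most $0$, so $\Theta_G^jX$ has order at most $j$. By (a) and (b), $\K_{2n-1}(q)=T_qQ$ whenever $h(q)\ne0$.

Now apply Lemma \ref{removable} successively to $\varphi=h,Xh,\dots,X^{n-1}h$. It gives $\K_{2n-1+j}(q)=T_qQ$ whenever $(X^jh)(q)\ne0$. By (c), $\K_{3n-1}(q)=T_qQ$ everywhere, and Theorem \ref{BSthm} applies.
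\end{proof}

\subsection{One actuator does not suffice}

The next obstruction is also the source of the lower bound in Section \ref{Srob}.

\begin{lemma}\label{obstruction}
Suppose that $\lambda\in T_{q_0}^*Q$ annihilates $Y_1(q_0),\dots,Y_k(q_0)$ and that the matrix $\big(\lambda\sy{Y_a}{Y_b}(q_0)\big)_{a,b}$ is definite. Then $\Sigma$ is not trackable.
\end{lemma}
\begin{proof}
Changing the sign of $\lambda$, we may assume that $\lambda(\nabla_ZZ(q_0))<0$ for every $Z=\sum c_aY_a$ with $c\in\R^k\setminus\{0\}$. In particular $Z(q_0)\ne0$, so the $Y_a$ are independent near $q_0$. Take a local frame $\omega^1,\dots,\omega^{n-k}$ of their annihilator with $\omega^1(q_0)=\lambda$. Take also functions $f_i$ with $f_i(q_0)=0$ and $\mathrm df_i(q_0)=\omega^i(q_0)$. The form $\omega=\omega^1+R\sum f_i\omega^i$ annihilates the $Y_a$, and at $q_0$
\[
(\nabla_v\omega)(v)=(\nabla_v\omega^1)(v)+R\sum_i\omega^i(v)^2.
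\]
For $v=Z(q_0)$ the first term on the right is $-\lambda(\nabla_ZZ(q_0))>0$. Hence, for large $R$, this quadratic form is positive definite at $q_0$, and so on a compact neighborhood $V$ of $q_0$.

Let $\xi\colon I\to V$ solve \eqref{sys} and put $p=\omega(\dot\xi)$. With positive constants independent of $\xi$,
\[
\dot p=(\nabla_{\dot\xi}\omega)(\dot\xi)+\omega(Y(t,\dot\xi))\ge c|\dot\xi|^2-C,\qquad |p|\le C|\dot\xi|.
\]
Fix $\phi\in\mathcal C_c^\infty(0,t_1)$ equal to $1$ on $I'=[t_1/3,2t_1/3]$. Multiplying by $\phi^2$ and integrating by parts,
\[
c\int_I\phi^2|\dot\xi|^2\le C\int_I\phi^2-2\int_I\phi\dot\phi\,p\le C'+C'\Big(\int_I\phi^2|\dot\xi|^2\Big)^{1/2}.
\]
So the length of $\xi|_{I'}$ is bounded independently of $\xi$. Length is lower semicontinuous under uniform convergence. Thus a curve in the interior of $V$ whose length on $I'$ exceeds this bound is not a limit of solutions, whatever their initial velocities.
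\end{proof}

\begin{thm}\label{one}
No system $\Sigma$ with $k=1$ is trackable.
\end{thm}
\begin{proof}
This is clear if $Y_1\equiv0$. By Lemma \ref{obstruction} we may assume that $\sy{Y_1}{Y_1}(q)\in\R Y_1(q)$ for all $q$. Take coordinates $q=(s,z)\in\R\times\R^{n-1}$ around a compact box $V$, centered at the origin, in which $Y_1=\partial_s$. The $z$-component of \eqref{sys} contains neither $u$ nor $\dot s^2$. It reads
\[
\ddot z=\dot s\,\big(A(q)\dot z+b(t,q)\big)+O(1+|\dot z|^2),
\]
with $A$ and $b$ smooth. Solve $\partial_sM=-MA$ and $\partial_sm=-Mb$, with $M=\mathrm{Id}$ and $m=0$ on $\{s=0\}$. Then $M$ is invertible, and $w=M\dot z+m$ satisfies $|\dot w|\le C(1+|w|^2)$ in $V$. Hence there are $t_0,C'>0$ such that every solution that starts at rest at the origin and stays in $V$ satisfies $|z(t)|\le C't$ on $[0,t_0]$. A curve in the interior of $V$ that starts at the origin, with $|z(t)|=\sqrt t$ for small $t$, cannot be tracked from rest.
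\end{proof}

\section{Robust tracking}\label{Srob}

The pair in Theorem \ref{two} satisfies a differential relation that a perturbation can destroy. We now show that an underactuated system is robustly trackable only when the first step of \eqref{cones} already fills the tangent space. We then show that this first-order condition obeys an $h$-principle, which turns the count of actuators into a question about $TQ$.

\subsection{A necessary and sufficient condition}

\begin{defn}\label{indef}
The family $\Y$ is \textbf{indefinite} if, for every $q\in Q$ and every nonzero $\lambda\in T_q^*Q$ annihilating $Y_1(q),\dots,Y_k(q)$, the matrix $\big(\lambda\sy{Y_a}{Y_b}(q)\big)_{a,b}$ is not positive semidefinite.
\end{defn}

Since $\lambda$ may be replaced by $-\lambda$, these matrices then have eigenvalues of both signs. Let $\Sk$ be the space of symmetric $k\times k$ matrices, $\Sk^+$ the cone of positive semidefinite ones and $\Sk^0$ the subspace of traceless ones. Define
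\[
\Phi_q\colon\R^k\oplus\Sk\to T_qQ,\qquad \Phi_q(c,P)=\sum_ac_aY_a(q)+\sum_{a,b}P_{ab}\sy{Y_a}{Y_b}(q).
\]
By \eqref{leib}, $\HK_1(q)=-\Phi_q(\R^k\times\Sk^+)$. A convex cone other than $T_qQ$ lies in a closed half-space. Hence $\Y$ is indefinite if and only if $\HK_1(q)=T_qQ$ for every $q$.

\begin{prop}\label{interior}
If $\Y$ is indefinite, then $\Sigma$ is robustly trackable. The converse holds if $k<n$.
\end{prop}
\begin{proof}
By compactness of the unit spheres of $T^*Q$, indefiniteness is an open condition on the $1$-jet of $\Y$. The first statement thus follows from Theorem \ref{BSthm}.

Let $k<n$ and suppose that Definition \ref{indef} fails for $\lambda\in T_{q_0}^*Q$. Let $H=\ker\lambda$. For $Z_c=\sum c_aY_a$ define linear maps $y,\alpha\colon\R^k\to H$ by
\[
y(c)=Z_c(q_0),\qquad \alpha(c)\cdot v=\lambda(\nabla_vZ_c)\quad(v\in H).
\]
With $\beta_\pm=\alpha\pm y$, we have
\[
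0\le\lambda\sy{Z_c}{Z_c}(q_0)=2\,\alpha(c)\cdot y(c)=\tfrac12\big(|\beta_+c|^2-|\beta_-c|^2\big).
\]
So $\beta_-=C\beta_+$ for a linear map $C\colon H\to H$ of norm at most $1$. Since $k\le\dim H$, there are injective maps $\beta_+'$ arbitrarily close to $\beta_+$. Put $\beta_-'=(1-\delta)C\beta_+'$ with $\delta>0$ small. Then $|\beta_+'c|>|\beta_-'c|$ for $c\ne0$. The corresponding pair $(y',\alpha')$ is close to $(y,\alpha)$. It is therefore realized by a $\mathcal C^\infty$-small perturbation of $\Y$, supported in a fixed compact neighborhood of $q_0$. By Lemma \ref{obstruction}, the perturbed system is not trackable.
\end{proof}

\subsection{An $h$-principle}

We identify the $1$-jet of $\Y$ with $(Y_a,A_a)_{a=1}^k$, where $A_av=\nabla_vY_a$. The symmetric products become
\begin{equation}\label{formal}
S_{ab}=A_aY_b+A_bY_a.
\end{equation}
Let $\mathcal R$ be the open set of jets that satisfy Definition \ref{indef} at their base point. A \emph{formal solution of size $k$} is a family of continuous vector fields $Y_a$ and continuous endomorphisms $A_a$ of $TQ$, $1\le a\le k$, with values in $\mathcal R$. This notion does not involve $\nabla$.

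\begin{thm}\label{hprinciple}
Let $k\ge3$ and let $(Y_a,A_a)$ be a formal solution of size $k$. For every affine connection there are indefinite families arbitrarily $\mathcal C^0$-close to $(Y_1,\dots,Y_k)$.
\end{thm}
\begin{proof}
By Theorem \ref{gromov} it is enough to show that $\mathcal R$ is ample. Consider a principal subspace $\Pi$ over $q$, and put $T=T_qQ$ and $m=k-1\ge2$. Replacing $A_a$ by $A_a+\eta\otimes w_a$ adds $\eta(Y_b)w_a+\eta(Y_a)w_b$ to $S_{ab}$. If every $\eta(Y_a)$ vanishes, $\mathcal R\cap\Pi$ is empty or equal to $\Pi$.

Otherwise we may assume $\eta(Y_a)=\delta_{ak}$, because $\mathcal R$ is invariant under linear changes of basis of $\R^k$. The block $S'=(S_{ab})_{a,b\le m}$ is then constant on $\Pi$, while
\[
x=(S_{1k},\dots,S_{mk})\in T^m,\qquad z=S_{kk}\in T
\]
are affine coordinates on $\Pi$. Let $C\subset T$ be the convex cone generated by $\pm Y_1,\dots,\pm Y_k$ and the vectors $S'(c,c)$, $c\in\R^m$. Let $\Lambda$ be the set of nonzero covectors that are nonnegative on $C$. Then $\Omega=\mathcal R\cap\Pi$ is the set of $(x,z)$ such that none of the matrices
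\[
M_\lambda=\begin{pmatrix}\lambda S'&\lambda x\\(\lambda x)^{\top}&\lambda z\end{pmatrix},\qquad\lambda\in\Lambda,
\]
is positive semidefinite.

Let $V$ be the span of $C$ and let $e$ be a point in the relative interior of $C$. Each $\lambda\in\Lambda$ either vanishes on $V$ or satisfies $\lambda(e)>0$. Put
\[
\mathcal G=\{x\in T^m\mid V+\mathrm{span}(x_1,\dots,x_m)=T\}.
\]
We make three observations.
\begin{enumerate}
\item If $(x,z)\in\Omega$, then $x\in\mathcal G$. Otherwise some $\lambda\ne0$ annihilates $V$ and $x$, and one of $M_{\pm\lambda}$ is positive semidefinite.
\item If $x\in\mathcal G$ and $t>0$, then $(x,-te)\in\Omega$. Indeed, if $\lambda(e)>0$, the last diagonal entry of $M_\lambda$ is negative. If $\lambda$ vanishes on $V$, then $M_\lambda$ is nonzero and traceless.
\item For fixed $x$, the set $\{z\mid(x,z)\in\Omega\}$ is convex. Indeed, increasing a diagonal entry preserves positive semidefiniteness, so each $\lambda$ confines $\lambda z$ to an interval.
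\end{enumerate}
Consequently, each component $\Omega'$ of $\Omega$ contains $\{(x,-te)\mid x\in\mathcal G',\ t>0\}$ for some component $\mathcal G'$ of $\mathcal G$.

The open set $\mathcal G'$ is invariant under the connected group $\mathrm{GL}^+(m)$, acting on $T^m=T\otimes\R^m$. Its convex hull is thus an open convex cone. This cone contains the barycenter of an $\mathrm{SO}(m)$-orbit, which is $0$ because $m\ge2$. So it equals $T^m$. Letting $t\to0$, we see that the closed convex hull $K$ of $\Omega'$ contains $T^m\times\{0\}$. Being closed and convex, $K$ is then invariant under translations by $T^m\times\{0\}$.

Finally, the affine maps
\[
(x,z)\longmapsto\Big(x+S'(c,\cdot),\ z+2\sum_ac_ax_a+S'(c,c)\Big),\qquad c\in\R^m,
\]
replace each $M_\lambda$ by a congruent matrix. They form a connected group, so they preserve $\Omega'$ and $K$. Applying one with $c\ne0$ to $T^m\times\{0\}$ shows that $z$ takes every value on $K$. Hence $K=\Pi$. A dense convex subset of $\Pi$ equals $\Pi$, so $\mathrm{co}\,\Omega'=\Pi$.
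\end{proof}

\subsection{The least number of actuators}

Put
\[
N(k)=\dim(\R^k\oplus\Sk^0)=\frac{k(k+3)}2-1.
\]
To build a formal solution we try to make $Y_a$ and $S_{ab}$ span $TQ$ with $\sum_aS_{aa}=0$. The difficulty is that \eqref{formal} constrains $S$ at the points where the $Y_a$ are dependent.

\begin{lemma}\label{existformal}
Let $k\ge3$, $2k\le n+3$ and $N(k)\ge\mu(Q)$. A formal solution of size $k$ exists in each of the following cases:
\begin{enumerate}
\item[(i)] $Q$ is parallelizable; then $Y_1,\dots,Y_k$ may be any $k$ members of a global frame;
\item[(ii)] $N(k)\ge n+k+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $k\le n$. Let $\pi\colon\Sk\to\Sk^0$ be the projection along the identity matrix. We first show that it is enough to find a continuous surjective bundle map $(y,\sigma)\colon Q\times(\R^k\oplus\Sk^0)\to TQ$ such that, at every point,
\begin{equation}\label{compat}
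\dim\ker y\le1,\qquad \sigma(\pi(vv^\top))=0\quad\text{for }v\in\ker y.
\end{equation}

Let $Y_1,\dots,Y_k$ be the images under $y$ of the canonical basis, and define a symmetric array $S$ by $\sum P_{ab}S_{ab}=\sigma(\pi P)$. If $\lambda\ne0$ annihilates the $Y_a$, then $\lambda S$ is nonzero and traceless, hence not positive semidefinite. By openness there is a continuous function $\delta>0$ on $Q$ such that the last property holds for every array at $q$ within distance $\delta(q)$ of $S(q)$.

At each single point, \eqref{formal} can be solved for $A$. If $y$ is injective, prescribe $A_aY_b=S_{ab}/2$. Otherwise change the basis of $\R^k$ so that $Y_k=0$. Then $S_{kk}=0$ by \eqref{compat}, and we prescribe $A_aY_b=S_{ab}/2$ and $A_kY_b=S_{kb}$ for $a,b<k$. Each such solution extends continuously to a neighborhood on which \eqref{formal} holds with an error less than $\delta$. As \eqref{formal} is linear in $A$, a partition of unity gives a global $A$ with the same property, and hence a formal solution.

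In case (i), let $y$ send the canonical basis to the chosen members of the frame, and let $\sigma$ map $\Sk^0$ onto the span of the others.

In case (ii), start from a smooth surjection $(y,\sigma_0)$, which exists because $N(k)\ge\mu(Q)$. Perturb $y$ so that it is transverse to the strata of constant rank. Corank two or more has codimension at least $2(n-k+2)>n$, so it does not occur. Thus $\Delta=\{q\mid\ker y\ne0\}$ is a closed submanifold of dimension $k-1$, possibly empty.

We define two smooth maps from $\Delta$ to the unit sphere $\mathbb S$ of $\Sk^0$. The first, $\nu_1$, is the normalization of $\pi(vv^\top)$, where $v$ spans $\ker y$. The second, $\nu_2$, is a unit section of the vector bundle $\{P\in\Sk^0\mid\sigma_0(P)\in\mathrm{im}\,y\}$ over $\Delta$. Such a section exists because this bundle has rank
\[
(N(k)-k)-(n-k+1)\ge k>\dim\Delta.
\]
Since $\dim\mathbb S=k(k+1)/2-2>\dim\Delta$, both maps miss some point $e\in\mathbb S$. As $\mathbb S\setminus\{e\}$ is homeomorphic to a Euclidean space, they extend to continuous maps $Q\to\mathbb S\setminus\{e\}$.

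Let $R_i(q)$ be the orthogonal reflection of $\Sk^0$ that exchanges $\nu_i(q)$ and $e$, and put $\sigma_1=\sigma_0R_2R_1$. On $\Delta$ we have $\sigma_1(\nu_1)=\sigma_0(\nu_2)=y(c)$, where $c\colon\Delta\to\R^k$ can be taken continuous because $y$ has constant rank there. Extend $c$ continuously to $Q$ and set
\[
\sigma(P)=\sigma_1(P)-(P\cdot\nu_1)\,y(c).
\]
Then $(y,\sigma)$ is surjective and satisfies \eqref{compat}.
\end{proof}

Given $Q$, $\nabla$ and $Y$, let $\krob$ be the least $k$ such that $\Sigma$ is robustly trackable for some $\Y\in\mathfrak X(Q)^k$.

\begin{thm}\label{robust}
Let $\kappa$ be the least positive integer with $N(\kappa)\ge\mu(Q)$, that is,
\[
\kappa=\Big\lceil\tfrac12\big(\sqrt{8\mu(Q)+17}-3\big)\Big\rceil.
\]
For every affine connection and every external force,
\[
\kappa\le\krob\le\kappa+1.
\]
Moreover, $\krob=\kappa$ if $\kappa(\kappa+1)/2\ge n+2$, and also if $Q$ is parallelizable and $n\ge5$. For $n\ge5$, the number $\krob$ depends only on $Q$.
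\end{thm}
\begin{proof}
Since $N(1)=1$, we have $\kappa\ge2$. From $N(\kappa-1)\le\mu(Q)-1\le2n-2$ we get $n\ge\kappa(\kappa+1)/4>2\kappa-4$. Hence $2\kappa\le n+3$, and in particular $\kappa\le n$.

For the lower bound it is therefore enough to consider a robustly trackable system with $k<n$. By Proposition \ref{interior}, $\Phi_q(\R^k\times\Sk^+)=T_qQ$ for every $q$. Writing $-\Phi_q(0,\mathrm{Id})=\Phi_q(c,P)$ with $P\in\Sk^+$, we obtain
\begin{equation}\label{kernel}
(c,P+\mathrm{Id})\in\ker\Phi_q.
\end{equation}
This vector is not in the hyperplane $\R^k\oplus\Sk^0$, so $\Phi_q$ maps that hyperplane onto $T_qQ$. Thus $N(k)$ vector fields span $TQ$, and $k\ge\kappa$.

For the upper bounds, recall that a formal solution of size $k\ge3$ gives $\krob\le k$, by Theorem \ref{hprinciple} and Proposition \ref{interior}. If $\kappa(\kappa+1)/2\ge n+2$, then $\kappa\ge3$ and $N(\kappa)\ge n+\kappa+1$, so Lemma \ref{existformal}(ii) applies with $k=\kappa$. If $n\ge5$, then $\kappa\ge3$ because $N(2)=4$, so Lemma \ref{existformal}(i) applies with $k=\kappa$ to a parallelizable $Q$.

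Suppose now that $\kappa(\kappa+1)/2\le n+1$ and $n\ge3$. Then $2\kappa\le n+1$. Moreover $N(\kappa+1)=N(\kappa)+\kappa+2\ge n+\kappa+2$. So Lemma \ref{existformal}(ii) applies with $k=\kappa+1$. If $n=2$, then $\kappa+1=3\ge\mu(Q)$, and three spanning vector fields form an indefinite family.

Finally, for $n\ge5$ we have $3\le\kappa<n$. Hence $\krob=\kappa$ if and only if there is a formal solution of size $\kappa$, and this involves neither $\nabla$ nor $Y$.
\end{proof}

\begin{remark}
The hypothesis of Lemma \ref{obstruction} is open in $\Y$. So for $k<\kappa$ the proofs show that an open dense set of families of $k$ vector fields gives non-trackable systems. In the other direction, an indefinite family remains so under small perturbations of $\nabla$, and it works for all external forces at once.
\end{remark}

\subsection{Examples}

\subsubsection{Submarine}

The configuration manifold $SE(3)$ of a rigid body is parallelizable of dimension six. For any inertia, two control vector fields are needed for tracking and three for robust tracking. These fields are not required to be left-invariant.

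The ellipsoidal submarine of \cite[Section 4.1]{BS} has three left-invariant control vector fields and is trackable. As computed there, these fields and their pairwise symmetric products span only five dimensions. By Proposition \ref{interior}, trackability is lost under arbitrarily $\mathcal C^\infty$-small perturbations of the three fields. By Lemma \ref{existformal}(i) and Theorem \ref{hprinciple}, it becomes robust after a suitable $\mathcal C^0$-small perturbation.

\subsubsection{Tori, spheres and projective spaces}

We have $N(3)=8$, $N(4)=13$ and $N(5)=19$. Also $\mu(S^n)=n+1$ for even $n$, and $\mu(\R P^8)=15$ \cite[\S4]{MS}. This gives the following values.
\[
\begin{array}{c|cccc}
Q&T^8&S^8&\R P^8&S^{12}\\\hline
\mu(Q)&8&9&15&13\\
\kappa&3&4&5&4\\
\krob&3&4&5&5
\end{array}
\]
The first three columns are equality cases of Theorem \ref{robust}. The last one shows that $\kappa+1$ also occurs. Indeed, suppose that $(Y_1,\dots,Y_4)$ is indefinite on $S^{12}$, and let $q$ be a zero of $Y_1$. With $e_1=(1,0,0,0)$, the kernel of $\Phi_q$ contains $(e_1,0)$, $(0,e_1e_1^\top)$ and the vector \eqref{kernel}. These are independent, so $\Phi_q$ has rank at most $14-3<12$, a contradiction.

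\section{The cones without closure}\label{SH}

The one-parameter control laws of \cite[Theorem 5.2]{BS} are built from the cones $\HK_l$. Let $k_{\HK}$ be the least size of a family $\Y$ such that for every $q$ there is $l$ with $\HK_l(q)=T_qQ$. Without the closure, a relation among symmetric squares can no longer be reused. For a generic connection each step then costs about one actuator, and it at most squares the number of available directions.

\begin{thm}\label{loglog}
For every affine connection, $k_{\HK}\le128+\lceil\log_2\log_2n\rceil$. For a generic affine connection, $k=k_{\HK}$ satisfies $n\le k^{2^{k+2}}$. Hence, for generic connections, $k_{\HK}=(1+o(1))\log_2\log_2n$ as $n\to\infty$, uniformly with respect to $Q$.
\end{thm}

The second inequality reads $\log_2\log_2n\le k+2+\log_2\log_2k$, so the last statement follows from the first two. We prove them separately. We have not tried to optimize the constant $128$.

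\subsection{Upper bound}

For $\mathscr X=(X_1,\dots,X_{128})$ consider the families of expressions
\[
\F_0=\mathscr X,\qquad\F_{i+1}=\{\sy Z{Z'}\mid Z,Z'\in\F_i\}.
\]

\begin{lemma}\label{growth}
Let $l=\lceil\log_2\log_2n\rceil$. For generic $\mathscr X$, the family $\F_0\cup\dots\cup\F_l$ spans $T_qQ$ at every $q$.
\end{lemma}
\begin{proof}
We work in each chart of a countable atlas. For $Z\in\F_i$, induction on $i$ gives
\[
Z(q)=\sum_ap_a(\partial)X_a(q)+\cdots,
\]
where the $p_a(x_1,\dots,x_n)$ are scalar homogeneous polynomials of degree $i$. Their coefficients and the omitted terms depend only on the $(i-1)$-jet of $\mathscr X$. Call $s(Z)=\sum_ap_a(x)y_a\in\R[x,y]$ the \emph{symbol} of $Z$, and encode $Z(q)$ by the linear form $z(Z)=\sum_jZ^j(q)x_j$. Then $s(X_a)=y_a$ and
\begin{equation}\label{symbol}
s(\sy Z{Z'})=z(Z)s(Z')+z(Z')s(Z).
\end{equation}

Suppose that, at some $i$-jet, $r$ elements of $\F_i$ have linearly independent values and linearly independent symbols. We claim that the symbols of their pairwise products span a space of dimension at least $r^2/(8(i+1))$.

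Fix a monomial order. The leading monomials of $z$ and of $s$ define two complete flags in the space of constant linear combinations of the $r$ elements. Two complete flags have a common adapted basis. In such a basis the values $z_b$ have distinct leading monomials $x_{j(b)}$, and the symbols $s_b$ have distinct leading monomials $m_b$. Rescale the basis so that each $z_b$ is monic. Then keep at least half of the indices, so that the leading coefficients of the $s_b$ have the same sign. For each of the at least $r^2/8$ remaining pairs $b\le c$, the leading terms in $z_bs_c+z_cs_b$ cannot cancel. Its leading monomial is therefore $x_{j(b)}m_c$ or $x_{j(c)}m_b$. A monomial of degree $i+1$ in $x$ equals $x_{j(b)}m_c$ for at most $i+1$ ordered pairs $(b,c)$. So at least $r^2/(8(i+1))$ distinct leading monomials occur, and the claim follows from the bilinearity of \eqref{symbol}.

Put $r_i=32(i+1)2^{2^i}$, so that $r_0=64$ and $r_i^2/(8(i+1))\ge2r_{i+1}$. Let $O_i$ be the open set of $i$-jets at which either $\F_0\cup\dots\cup\F_i$ spans the tangent space, or $\F_i$ has $r_i$ elements with independent values and independent symbols. We show by induction that the complement of $O_i$ is negligible. For $i=0$ this is Lemma \ref{rank}.

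For the induction step we only have to consider the $(i+1)$-jets lying over $i$-jets that satisfy the second alternative. By the claim, on a neighborhood of such an $i$-jet some $2r_{i+1}$ elements of $\F_{i+1}$ have independent symbols. Their values form a surjective affine function of the derivatives of order $i+1$. By Lemma \ref{rank}, outside a negligible set these values have rank at least $\min(n,r_{i+1})$, and then the jet lies in $O_{i+1}$. Countably many neighborhoods suffice, which completes the induction.

The $l$-jet of a generic $\mathscr X$ thus lies in $O_l$ everywhere. Since $r_l>n$, the first alternative holds.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{loglog}]
Let $\Y$ consist of a family $\mathscr X$ given by Lemma \ref{growth} and of the $l$ vector fields $H_i=\sum_{Z\in\F_i}\sy ZZ$, $0\le i<l$. It is enough to show that $\F_i\subset\Lin(\HK_i)$ for $i\le l$. This is clear for $i=0$. Assume it for some $i<l$. For $Z\in\F_i$, the field $\sy ZZ$ is $H_i$ minus the squares of the other members of $\F_i$, so it belongs to $\HK_{i+1}$. Hence, for $Z,Z'\in\F_i$,
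\[
\pm2\sy Z{Z'}=\sy ZZ+\sy{Z'}{Z'}-\sy{Z\mp Z'}{Z\mp Z'}\in\HK_{i+1}.\qedhere
\]
\end{proof}

\subsection{Lower bound}

We begin with the classical count of jets, which shows that an overdetermined system with generic coefficients has no solution. Distributions are smooth and of constant rank.

\begin{lemma}\label{count}
A generic affine connection has the following property. Let $E\subset D$ be distributions of ranks $e\le d<n$ on a nonempty open set, such that all symmetric products of sections of $E$ are sections of $D$. Then
\begin{equation}\label{ineq}
\tfrac12e(e+1)(n-d)\le d(n-d)+e(d-e).
\end{equation}
\end{lemma}
\begin{proof}
Fix a chart and ranks for which the left-hand side $g$ of \eqref{ineq} exceeds the right-hand side $f$. A pair $E\subset D$ is a map into a flag manifold of dimension $f$. By \eqref{leib}, the symmetric product induces a tensor $B\colon\Sym^2E\to TQ/D$, which has $g$ components. Its $r$-jet is determined by the $(r+1)$-jet of the pair and the $r$-jet of the Christoffel symbols. It is a surjective affine function of the latter, because changing $\nabla$ adds an arbitrary tensor to $B$.

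Consider the $r$-jets of Christoffel symbols for which the $r$-jet of $B$ vanishes for some pair. They form a semialgebraic set, independent of the base point, of codimension at least
\[
g\binom{n+r}n-f\binom{n+r+1}n.
\]
This number exceeds $n$ for large $r$, so the set is negligible. Countably many charts and finitely many ranks have to be considered.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{loglog}]
Let $\nabla$ be as in Lemma \ref{count}. Let $\Y$ have $k$ elements and satisfy $\HK_l(q)=T_qQ$ at some point. The equality persists on a nonempty open set $U$, which we shall shrink finitely many times. We construct distributions $D_0\subset D_1\subset\cdots$ on $U$, of ranks $d_i$, such that the fields of $\Lin(\HK_i)$ are sections of $D_i$ on $U$. We start from the span $D_0$ of $\Y$, made of constant rank $d_0\le k$ by shrinking $U$, and we stop when $d_i=n$.

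Suppose that $d_i<n$. Let $B_i\colon\Sym^2D_i\to TU/D_i$ be the tensor induced by the symmetric product, and let $C_i$ be the image under $B_i$ of the positive semidefinite tensors. By \eqref{cones}, $\HK_{i+1}(q)$ projects into $-C_i(q)$. Let $E_i(q)\subset D_i(q)$ be the sum of the ranges of the positive semidefinite tensors in $\ker B_i(q)$. It is the range of one of them, say $P_i(q)$.

In a local frame, $E_i(q)$ is a semialgebraic function of $B_i(q)$. Such a function is smooth on each stratum of a finite stratification, and $q\mapsto B_i(q)$ sends some nonempty open set into a single stratum. After shrinking $U$, both $E_i$ and the preimage $D_{i+1}\subset TU$ of $B_i(\Sym^2E_i)$ are therefore distributions.

If $P,P'\ge0$ and $B_i(P)=-B_i(P')$, then $P+P'\in\ker B_i$, so the range of $P$ lies in $E_i$. Thus $C_i\cap(-C_i)\subset D_{i+1}/D_i$, and the fields of $\Lin(\HK_{i+1})$ are sections of $D_{i+1}$, as required. Moreover $D_{i+1}\ne D_i$. Otherwise $C_i$ would contain no line, and repeating the step with the same distribution would show that every $\HK_j(q)$ projects into $-C_i(q)$. This would contradict $\HK_l(q)=T_qQ$.

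Put $E_{-1}=0$ and $m_i=\mathrm{rank}\,\Sym^2E_i$. The tensor $B_i$ vanishes on $\Sym^2E_{i-1}$, so $E_{i-1}\subset E_i$. The inclusion is strict because $D_{i+1}\ne D_i$. Hence $P_i\notin\Sym^2E_{i-1}$, and
\begin{equation}\label{step}
d_{i+1}-d_i\le m_i-m_{i-1}-1.
\end{equation}
In particular $d_{i+1}\le d_i+\frac12d_i(d_i+1)-1\le d_i^2$, so that $d_i\le k^{2^i}$.

If $d_i=n$ for some $i\le k+1$, we are done. Otherwise let $d=d_{k+1}<n$ and $e=\mathrm{rank}\,E_k$. Summing \eqref{step} over $0\le i\le k$ gives $d\le m_k-1$. Lemma \ref{count}, applied to $E_k\subset D_{k+1}$, yields
\[
n-d\le(m_k-d)(n-d)\le e(d-e)\le d^2/4.
\]
Since $d\ge2$, we conclude that $n\le d^2\le k^{2^{k+2}}$.
\end{proof}

\section{Conclusions}

When the control vector fields can be designed freely, the closed cones of \cite{BS} attain the least possible number of actuators, namely two, on every connected manifold of dimension at least two and for every connection. The cones without closure need a doubly logarithmic number for generic connections. Both savings are fragile: robust tracking needs about $\sqrt{2\mu(Q)}$ actuators, a quantity between $\sqrt{2n}$ and $2\sqrt n$.

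Some questions are left open. Outside the equality cases of Theorem \ref{robust}, we have no general way of deciding between $\kappa$ and $\kappa+1$. For $n\ge5$ this is a problem about the bundle $TQ$ alone, while for $n\le4$ it may involve two inputs, to which Theorem \ref{hprinciple} does not apply. The lower bound in Theorem \ref{loglog} concerns generic affine connections, and we do not know whether it holds for the Levi-Civita connection of a generic metric. It would also be interesting to find the three numbers when the actuators must be gradients, or must be invariant under a symmetry group.

\end{document}
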